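# The exact power of the successive approach to maximal margin clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** The successive approach of Peng et al. replaces a high-dimensional margin maximization by a scan that merges features a few at a time. We determine what such a scan can achieve with random features. For every data set, the best scan of $m$ random projections is as good as the best of $e^{(1/2+o(1))m}$ independent random directions, and no better. The underlying theorem holds for arbitrary target sets, with no convexity assumption. Merging $k$ features per step leaves the exponent unchanged until $k$ is within a polylogarithmic factor of $m$. For $n$ standard Gaussian points in $\mathbb R^d$ with $\log^2 n\ll d\ll n$, the best scan has margin asymptotic to $\sqrt{\pi/8}\,d/n$. The optimal margin is larger by a factor $2\log(n/d)$, and we prove that no stable algorithm improves on the scan by more than a constant factor.

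**Keywords** Maximum margin · Clustering · Random projection · Relative entropy · Overlap gap property

## 1 Introduction

Maximal margin clustering [1] splits unlabeled data by a hyperplane that stays as far as possible from every point. The problem is nonconvex, and exact methods are practical only in very low dimension. Peng, Mukherjee, Singh, Schuurmans and Xu [2] proposed two ways to use such methods in high dimension. One projects the data onto a few principal or random directions. The other, the *successive approach*, keeps a single working feature and scans the others, each time replacing the working feature by a unit combination of itself and the next one.

The guarantee stated in [2] for the successive approach is local. It does not say how large a margin a scan can reach, or whether merging more features at a time is worth the cost. We answer both questions for one scan over random features.

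### 1.1 Related work

Karnin et al. [3] gave exact algorithms and worst-case hardness results for hyperplanes through the origin. One of their algorithms samples exponentially many random directions, which will be our benchmark.

Gordon's theorem [4] gives a condition under which a random subspace misses a set, and the threshold is known for convex cones [5]. Line search along random directions has been analyzed for the distance to a point [6] and for convex objectives [7]. Directions of large margin form a union of many separate pieces, so these results do not give a threshold for our problem.

On Gaussian data the problem is a case of projection pursuit [8]. For fixed $n/d$, Montanari and Zhou [9] describe projections reachable by message passing through a stochastic control problem. Huang, Sellke and Sun have announced a description of this kind for Lipschitz algorithms [10]. Barriers for online and stable algorithms are known for discrepancy with $\pm1$ coefficients [11]. Computational gaps for recovering planted clusters are studied in [12,13].

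Our main result, Theorems 1 and 2, is that a scan of $m$ Gaussian features can reach a set precisely when its Gaussian measure is at least about $e^{-m/2}$, up to a very small enlargement of the set. The negative half allows unlimited computation and memory. For standard Gaussian data with $\log^2n\ll d\ll n$ we obtain the following margins.

| Method | Margin |
|---|---|
| Best single scan | $(1+o(1))\sqrt{\pi/8}\;d/n$ |
| Stable algorithms, including polynomials of degree $o(d/\log^4(n/d))$ | $O(d/n)$ |
| Exhaustive search | $(1+o(1))\sqrt{\pi/2}\;(d/n)\log(n/d)$ |

We use Talagrand's transport inequality [14] and Föllmer's drift [15,16]. Steering a sum in stages, with coefficients chosen by correlation, goes back to Kim and Roche [17]. The idea behind both halves of our main result is to apply each correction one stage late, on a slowly shrinking time grid. The bound for stable algorithms adapts the branching overlap gap method [18] and a correlation argument of Huang and Sellke [19].

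Section 2 constructs the scan and Sect. 3 proves that it is optimal. Section 4 applies both results to clustering. Section 5 compares the scan with other algorithms on Gaussian data, and Sect. 6 concludes.

## 2 Successive approach with random features

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $A^\delta$ for the closed $\delta$-neighborhood of a Borel set $A$. The relative entropy of $\mu$ with respect to the standard Gaussian law of the same dimension is $\mathrm{KL}(\mu)$.

**Definition 1** Let $F\in\mathbb R^{N\times m}$ have independent standard Gaussian entries. Its columns are the *features*, and they arrive in batches $F_1,\dots,F_T$ of $k$ columns. A *successive scheme of width $k$* computes
$$z_j=a_jz_{j-1}+F_jb_j,\qquad a_j^2+|b_j|^2=1,\qquad a_1=0.$$
Here $(a_j,b_j)\in\mathbb R\times\mathbb R^k$ is any measurable function of $F_1,\dots,F_j$ and an independent random seed. The output is $z_T=Fw$, where $|w|=1$.

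One scan of the algorithm in [2] has this form with $k=1$. So does any rule that fixes the coefficient of each feature on arrival, with squares summing to one: normalize the partial sums.

**Assumption 1** [*Enough features*] We have $\varepsilon\in(0,1)$, $\delta\in(0,1/2)$ and $m\ge Ck\lambda^2$, where $\lambda=\log(Nm/\delta)$ and $C=C(\varepsilon)$ is sufficiently large.

In Sects. 2–4, implied constants may depend on $\varepsilon$. We need three known facts.

**(T)** [14] The quadratic Wasserstein distance satisfies $W_2(\mu,\gamma)^2\le2\,\mathrm{KL}(\mu)$.

**(F)** [15,16] Let $B$ be a standard Brownian motion for some filtration, and let $v$ be progressively measurable. The law $\mu$ of $B_1+\int_0^1v\,dt$ satisfies $2\,\mathrm{KL}(\mu)\le\mathbb E\int_0^1|v|^2dt$. Every $\mu$ of finite relative entropy has such a representation with equality. For $\mu=\gamma(\cdot\mid A)$, that representation satisfies, almost surely,
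$$\log\frac1{\gamma(A)}=\int_0^1\langle v,dB\rangle+\frac12\int_0^1|v|^2dt. \tag{1}$$

**(S)** [20] Each of the events $\|F\|>\sqrt N+\sqrt m+t$ and $\min_{|w|=1}|Fw|<\sqrt N-\sqrt m-t$ has probability at most $e^{-t^2/2}$.

A *$\beta$-grid* is a list of positive numbers $\tau_1,\dots,\tau_r$ with sum one and $\tau_{i+1}=(1-\beta)\tau_i$. A *plan* is a joint law of random vectors $(Z_i,U_i)_{i\le r}$ in which each $Z_i$ has law $\gamma$ and is independent of the earlier pairs. Its *endpoint* is
$$X=\sum_{i=1}^r\sqrt{\tau_i}\,(Z_i+U_i).$$

Algorithm 1 follows a plan with a delay of one stage. The vector $p$ is the amount by which it lags behind. When $R=0$, the unit vector $e$ is arbitrary and $S/R^2$ is read as $0$.

**Algorithm 1** Delayed tracking

```
Input: a grid, a plan, and a stream of features
Output: a unit combination z of the features
z ← 0;  p ← 0
for i = 1 to r do
    write p = √τ_i · R · e  with R ≥ 0 and |e| = 1
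    x ← 0;  S ← 0
    repeat
        read the next feature f;  ξ ← <e,f>
        if S + ξ² < R² then c ← ξ/R
                       else c ← sign(ξ) · √(1 − S/R²)
        x ← x + c·f;  z ← z + √τ_i · c·f;  S ← S + ξ²
    until S ≥ R²
    draw ζ_i ~ N(0,1);  Z_i ← x − <e,x>e + ζ_i e
    draw U_i from the plan, given Z_i and the earlier pairs
    p ← p + √τ_i · (Z_i + U_i − x)
end for
```

### 2.1 Convergence of the tracking scheme

**Lemma 1** *Let Assumption 1 hold with $k=1$. Take $\beta=\varepsilon/8$ and the least $r$ with $(1-\beta)^{r-1}\le\delta^2/(25m)$. Suppose that, with probability at least $1-\alpha$, a plan satisfies*
$$X\in A\quad\text{and}\quad\sum_i|U_i|^2\le(1-\varepsilon/2)m. \tag{2}$$
*Then with probability at least $1-\alpha-O(1/m)$, Algorithm 1 reads at most $m$ features and outputs a point of $A^\delta$.*

*Proof* Run the algorithm on an infinite stream. In each stage the coefficients $c$ have squares summing to one. They and the length of the stage depend only on the past and on the components of the new features along $e$. Hence, given the past, $x-\langle e,x\rangle e$ is standard Gaussian in $e^\perp$. So the pairs $(Z_i,U_i)$ have exactly the law of the plan, and at the end $p=X-z$.

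Let $\xi$ be the last value read in a stage and $\sigma$ the absolute value of its coefficient. Then $\sigma\le1$, $R\sigma\le|\xi|$, and
$$\langle e,x\rangle-R=\sigma|\xi|-R\sigma^2\in[0,|\xi|].$$
The updated lag is $\sqrt{\tau_i}\,\big(U_i+(\zeta_i+R-\langle e,x\rangle)e\big)$, so
$$|p|\le\sqrt{\tau_i}\,\big(|U_i|+|\zeta_i|+|\xi|\big). \tag{3}$$

The values $\xi_1,\xi_2,\dots$ of the whole run are independent standard Gaussians, because $e$ is chosen before each feature is read. Extend this sequence past termination. We have $r=O(\lambda)\le m$. With probability $1-O(1/m)$, the numbers $|\xi_1|,\dots,|\xi_m|$ and all $|\zeta_i|$ are at most $M=2\sqrt{\log m}$, and $\sum_{j\le m}\xi_j^2\ge(1-\varepsilon/8)m$. Assume this and (2).

Suppose the run is unfinished after $m$ features. In each stage, the squares of all values but the last sum to at most $R^2$. The first stage has $R=0$. By (3), any stage $i+1$ that has begun has $R\le(1-\beta)^{-1/2}(|U_i|+2M)$. Therefore
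$$\sqrt{(1-\varepsilon/8)m}\le\sqrt{\frac{(1-\varepsilon/2)m}{1-\beta}}+O(M\sqrt r)\le\sqrt{(1-3\varepsilon/8)m}+O(\lambda),$$
which contradicts Assumption 1. So the run finishes, and (3) gives $|X-z|\le5\sqrt{m\tau_r}\le\delta$. □

Unread features receive coefficient zero. If the features run out, the last one receives all the remaining weight. With these conventions Algorithm 1 is a successive scheme of width one.

**Theorem 1** *Let Assumption 1 hold with $k=1$. If $\gamma(A)\ge e^{-(1-\varepsilon)m/2}$, then some successive scheme of width one outputs a point of $A^\delta$ with probability $1-O(1/m)$.*

*Proof* Represent $\gamma(\cdot\mid A)$ as in (F). Put $L=\log(1/\gamma(A))$ and $I=\int_0^1|v|^2dt$. Then $\mathbb EI=2L\le(1-\varepsilon)m$. By (1) and the Itô isometry, $\operatorname{Var}I=8L$. Hence $I\le(1-\varepsilon/2)m$ with probability $1-O(1/m)$.

Cut $[0,1]$ into consecutive intervals of lengths $\tau_i$. Let $\sqrt{\tau_i}Z_i$ and $\sqrt{\tau_i}U_i$ be the increments of $B$ and of $\int v\,dt$ on the $i$th interval. This is a plan with endpoint in $A$, and $\sum|U_i|^2\le I$ by Cauchy–Schwarz. Apply Lemma 1. □

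## 3 Limits of the successive approach

A single step may compare very many combinations. The next lemma shows that, over many steps, almost all that accumulates from these choices is a shift of the mean.

**Lemma 2** *Let $F_1,\dots,F_b$ be random $N\times k$ matrices whose joint law has relative entropy $H$. Let $w_j\in\mathbb R^k$ be a function of $F_1,\dots,F_j$ taking at most $K$ values, where $K\ge3$. If $\sum_j|w_j|^2=1$ almost surely, then the law $\mu$ of $\sum_jF_jw_j$ satisfies*
$$W_2(\mu,\gamma)\le\sqrt{kb}+\sqrt{2H}+2\sqrt{\log(Kb)}.$$

*Proof* We construct auxiliary matrices step by step. Write $\mathbb E_j$ for expectation given everything before step $j$. Couple the conditional law of $F_j$ optimally with a standard Gaussian matrix $G_j$. By (T) and the chain rule, $\sum_j\mathbb E|F_j-G_j|^2\le2H$.

Let $\pi_j(w)$ be the conditional probability that $w_j=w$. Given also $w_j=w$, the matrix $G_j$ has density at most $1/\pi_j(w)$ with respect to the Gaussian law. By (T), we can couple it with a standard Gaussian matrix $G_j'$ at mean square distance at most $2\log(1/\pi_j(w))$. Thus $G_j'$ is independent of $w_j$ and the past.

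Put $\Delta_j=(G_j-G_j')w_j$ and $h_j=\mathbb E_j\Delta_j=\mathbb E_j[G_jw_j]$. Then
$$\sum F_jw_j=\sum G_j'w_j+\sum(F_j-G_j)w_j+\sum h_j+\sum(\Delta_j-h_j).$$

The first sum has law $\gamma$. Indeed, for each $y\in\mathbb R^N$ the partial products of $\exp(\mathrm i\langle y,G_j'w_j\rangle+|y|^2|w_j|^2/2)$ form a martingale, and $\sum|w_j|^2=1$.

The second sum has mean square at most $2H$, by Cauchy–Schwarz.

For the third, every unit vector $e$ satisfies $\langle e,h_j\rangle=\mathbb E_j\langle G_j^Te,w_j\rangle\le(k\,\mathbb E_j|w_j|^2)^{1/2}$. So $\mathbb E|\sum h_j|^2\le b\sum\mathbb E|h_j|^2\le kb$.

The fourth sum has orthogonal terms, so its mean square is at most
$$\sum_j\mathbb E|\Delta_j|^2\le2\sum_j\mathbb E\Big[|w_j|^2\log\frac1{\pi_j(w_j)}\Big].$$
Values with $\pi_j\ge1/(Kb)$ contribute at most $2\log(Kb)$ in total. Each other value contributes at most $2\log(Kb)/(Kb)$ per step, since $x\log(1/x)$ increases on $(0,1/3]$. The total is at most $4\log(Kb)$. The triangle inequality in $L^2$ completes the proof. □

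**Theorem 2** *Let Assumption 1 hold. If $\gamma(A^\delta)\le e^{-(1+\varepsilon)m/2}$, then every successive scheme of width $k$ outputs a point of $A$ with probability at most $2e^{-cm}$, where $c=c(\varepsilon)>0$.*

*Proof* We choose $\beta$ and $c<1/2$ small in terms of $\varepsilon$, and then $C$ large. Fix the seed, and suppose the probability exceeds $2e^{-cm}$. By (S), the event
$$\Omega_0=\{Fw\in A,\ \|F\|\le\sqrt N+2\sqrt m\}$$
has probability at least $e^{-cm}$.

*Step 1: rounding.* Let $\eta=\delta/(36Nm)$ and $s_j=a_{j+1}\cdots a_T$. The coefficient of batch $j$ is $w_j=s_jb_j$, and $\sum_{l\le j}|w_l|^2=s_j^2$. Let $j_0$ be the first index with $|s_{j_0}|\ge\eta$, and let $\hat s$ be a nearest multiple of $\eta^2$ to $s_{j_0}$.

Set $\hat w_j=0$ for $j<j_0$. For $j\ge j_0$, obtain $\hat w_j$ by rounding each coordinate of
$$\frac{\hat s\,b_j}{a_{j_0+1}\cdots a_j}=\frac{\hat s}{s_{j_0}}\,w_j \tag{4}$$
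to a nearest multiple of $\eta$. Then $|\hat w-w|\le3\eta\sqrt m$. So $\tilde w=\hat w/|\hat w|$ satisfies $|\tilde w-w|\le6\eta\sqrt m$, and $F\tilde w\in A^{\delta/2}$ on $\Omega_0$.

*Step 2: fixing a schedule.* Assign to the batches consecutive subintervals of $[0,1]$ of lengths $|\tilde w_j|^2$. Also cut $[0,1]$ into cells $J_1,\dots,J_r$ whose lengths form a $\beta$-grid, with $\tau_r\le\eta^2$ and $r=O(\lambda)$.

Call a batch *crossing* if its interval contains a cell boundary in its interior. There are fewer than $r$ of these. The $i$th *run* is the smallest index interval containing all batches of positive length that lie within $J_i$. It may be empty. Call the nonempty runs and the crossing batches *pieces*. Their time intervals tile $[0,1]$.

The *schedule* records:

- $j_0$ and $\hat s$;
- the index interval of each run and its value of $\sum|\hat w_j|^2$;
- the index and the vector $\hat w_j$ of each crossing batch.

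The recorded sums are multiples of $\eta^2$ in $[0,4]$, so there are $e^{O(rk\lambda)}$ schedules. Hence for some schedule, the event $\Omega$ that it occurs together with $\Omega_0$ has probability $e^{-H}$ with
$$H\le cm+O(k\lambda^2). \tag{5}$$

From now on we condition on $\Omega$. The law of $F$ then has relative entropy $H$. The pieces, their time intervals and $|\hat w|$ are deterministic. By the left side of (4), $\tilde w_j$ is a function of $F_1,\dots,F_j$, and it takes at most $K=(5/\eta)^k$ values.

*Step 3: a Brownian representation.* For a piece $P$, let $S_P=\sum_{j\in P}F_j\tilde w_j$. Let $H_P$ be the expected relative entropy of its batches given all earlier batches. By the chain rule, $\sum_PH_P\le H$. We generate $F$ and a Brownian motion $B$ piece by piece, conditionally on the past.

If $P$ is a crossing batch, its coefficient vector is deterministic. By data processing and (F), rescaled to the time interval of $P$, we can generate $S_P$ as the increment of $B+\int v'dt$, with $\mathbb E\int_P|v'|^2dt\le2H_P$. At the end of the interval we draw the batch given $S_P$.

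If $P$ is the $i$th run, Lemma 2 couples $S_P$ with a Gaussian vector whose variance per coordinate is the length of $P$. We let $B$ run over the interval with $v'=0$, and use its increment as this Gaussian vector. At the end of the interval we draw the batches from the coupling. Let $u_i$ be $S_P$ minus the increment of $B$. If the run contains $m_i$ features, then
$$(\mathbb E|u_i|^2)^{1/2}\le\sqrt{\tau_i}\,\Big(\sqrt{m_i}+\sqrt{2H_P}+2\sqrt{\log(Km)}\Big). \tag{6}$$
For an empty run put $u_i=0$.

Batches outside all pieces have coefficient zero and are drawn between pieces. The process $B$ is a Brownian motion for the resulting filtration, each $u_i$ is known by the end of $J_i$, and
$$F\tilde w=B_1+\int_0^1v'\,dt+\sum_{i\le r}u_i.$$

*Step 4: delaying the shifts.* Put $v''=0$ on $J_1$ and $v''=u_i/\tau_{i+1}$ on $J_{i+1}$. This process is adapted, and
$$Y:=B_1+\int_0^1(v'+v'')\,dt=F\tilde w-u_r.$$
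Let $\nu$ be the law of $Y$. By (F), (6) and Minkowski's inequality,
$$\sqrt{2\,\mathrm{KL}(\nu)}\le\sqrt{2H}+\frac{\sqrt m+\sqrt{2H}+2\sqrt{r\log(Km)}}{\sqrt{1-\beta}}.$$
Here $r\log(Km)=O(k\lambda^2)$. By (5) and the choice of constants,
$$\mathrm{KL}(\nu)\le(1+\varepsilon/2)\,m/2. \tag{7}$$

The same choice and (6) give $\mathbb E|u_r|^2\le4m\eta^2$. By Markov's inequality, $\nu(A^\delta)\ge1-1/m$. Data processing for the event $A^\delta$ now gives
$$\mathrm{KL}(\nu)\ge(1-1/m)(1+\varepsilon)\,m/2-\log2,$$
which contradicts (7). □

## 4 Maximal margin clustering with random features

### 4.1 Arbitrary data

Let $v_1,\dots,v_n$ lie in the unit ball of $\mathbb R^d$. For $z\ne0$, let $\theta(z)$ be the largest margin of a hyperplane with normal $z$ that splits the data. Any feasible constraint on the two cluster sizes may be imposed. Thus $\theta(z)$ is half the widest admissible gap between consecutive values of $\langle z/|z|,v_i\rangle$. Define
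$$Q(L)=\max\{t:\ \gamma(\theta\ge t)\ge e^{-L}\}.$$
This is the margin reached by about one in $e^L$ random directions.

We now take $N=d$. The columns of $F$ are random projection directions, and the output of a scheme is a normal vector.

**Theorem 3** *Let Assumption 1 hold, with $m\le d/2$. For every data set:*

1. *Some scheme of width one attains margin at least $Q((1-\varepsilon)m/2)-4\delta$ with probability $1-O(1/m)$.*
2. *Every scheme of width $k$ attains margin at least $Q((1+\varepsilon)m/2)+5\delta$ with probability only $e^{-\Omega(m)}$.*

*Proof* Each order statistic is 1-Lipschitz in the unit normal. Hence $|\theta(z)-\theta(z')|\le4|z-z'|$ whenever $|z|\ge1/2$ and $z'\ne0$.

For the first claim, take $A=\{|z|\ge1/2,\ \theta(z)\ge Q((1-\varepsilon)m/2)\}$. The norm and direction of a Gaussian vector are independent, so $\gamma(A)\ge\frac12e^{-(1-\varepsilon)m/2}$. Apply Theorem 1 with $\varepsilon/2$.

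For the second, apply Theorem 2 to $A=\{|z|\ge1/2,\ \theta(z)\ge Q((1+\varepsilon)m/2)+5\delta\}$. By (S), the output has norm below $1/2$ with probability $e^{-\Omega(d)}$. □

The first claim is also a guarantee for exact search over all normals in a random $m$-dimensional subspace.

### 4.2 Gaussian data

Now let the data be the rows $v_i$ of a standard Gaussian matrix $V\in\mathbb R^{n\times d}$. Its columns are the features, so $N=n$ and $m=d$. To exclude splits that cut off a single point, we use hyperplanes through the origin, as in [3]. From here on, the margin of a unit vector $w$ is
$$\theta(w)=\min_i|\langle w,v_i\rangle|.$$
Let $\Phi$ be the standard normal distribution function and $\Lambda(\kappa)=-\log(2\Phi(-\kappa))$. Define $\kappa_{\rm s}$ by
$$2\Phi(-\kappa_{\rm s})=e^{-d/(2n)}.$$
Since $\Lambda(\kappa)\sim\sqrt{2/\pi}\,\kappa$ as $\kappa\to0$, we have $\kappa_{\rm s}\sim\sqrt{\pi/8}\,d/n$ when $d=o(n)$.

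**Theorem 4** *Fix $\varepsilon\in(0,1/2)$, and let $n\to\infty$ with $d=O(n)$ and $k\log^2n=o(d)$.*

1. *A scheme of width one attains margin at least $(1-2\varepsilon)\kappa_{\rm s}$ with probability $1-o(1)$. It uses $O(nd)$ arithmetic operations and $O(n\log n)$ evaluations of explicit univariate quantile maps.*
2. *Every scheme of width $k$ attains margin at least $(1+2\varepsilon)\kappa_{\rm s}$ with probability only $e^{-\Omega(d)}$.*

*Proof* The set $A_\kappa=\{z:\min_i|z_i|\ge\kappa\}$ has measure $e^{-n\Lambda(\kappa)}$, and $A_\kappa^\delta\subset A_{\kappa-\delta}$. The function $\Lambda$ is convex and vanishes at zero. Hence
$$n\Lambda((1-\varepsilon)\kappa_{\rm s})\le(1-\varepsilon)d/2,\qquad n\Lambda((1+\varepsilon)\kappa_{\rm s})\ge(1+\varepsilon)d/2.$$
Take $\delta=\min(\varepsilon\kappa_{\rm s},1/4)$, so that $\lambda=O(\log n)$. The second claim follows from Theorem 2.

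For the first we give an explicit plan on the grid of Lemma 1. Let $\kappa=(1-\varepsilon)\kappa_{\rm s}$ and $t_i=\tau_1+\dots+\tau_i$. Consider a scalar Brownian motion conditioned to end outside $(-\kappa,\kappa)$. Given its position $x$ at time $t_{i-1}$, its next normalized increment $y$ has density proportional to $e^{-y^2/2}g(x+\sqrt{\tau_i}\,y,\,1-t_i)$. Here
$$g(x,s)=\Phi\Big(\frac{x-\kappa}{\sqrt s}\Big)+\Phi\Big(\frac{-x-\kappa}{\sqrt s}\Big),\qquad g(x,0)=\mathbf 1\{|x|\ge\kappa\}.$$

In each coordinate, let $Z_i+U_i$ be the image of $Z_i$ under the increasing map from $N(0,1)$ to this law. Then $X\in A_\kappa$. The increasing map is an optimal coupling. By (T) and the chain rule, $\sum_i|U_i|^2$ is therefore a sum of $n$ independent nonnegative terms, one per coordinate, with total mean at most $2n\Lambda(\kappa)\le(1-\varepsilon)d$.

Every entry of $Z_i$ and $Z_i+U_i$ has density $O(1)$ with respect to $N(0,1)$. So with probability $1-o(1)$ all entries are $O(\sqrt{\log n})$, and all $n$ terms are $O(\log^2n)$. After truncation at that level, their sum has variance $O(d\log^2n)=o(d^2)$. Thus (2) holds with probability $1-o(1)$, and Lemma 1 applies.

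Each feature costs $O(n)$ operations, and each of the $O(\log n)$ stages costs $n$ quantile evaluations. □

For other projection indices, Sanov's theorem can replace the formula for $\gamma(A_\kappa)$. Let $n/d\to\alpha\in(0,\infty)$. Theorems 1 and 2 then show that a scan can make the empirical distribution of the projected data approach a law $\mu$ if $\mathrm{KL}(\mu)<1/(2\alpha)$, and cannot if $\mathrm{KL}(\mu)>1/(2\alpha)$.

## 5 Complexity of maximal margin clustering on Gaussian data

Throughout this section $\log^2n=o(d)$ and $d=o(n)$. For comparison, we first locate the optimum by standard moment arguments.

**Proposition 1** *With probability $1-o(1)$,*
$$\max_{|w|=1}\theta(w)=(1+o(1))\sqrt{\pi/2}\,\frac dn\log\frac nd.$$

*Proof* An optimal normal is determined by at most $d$ labeled support vectors. There are at most $(2en/d)^d$ choices of these, and for each choice the remaining points are independent of the resulting normal. So margin $\kappa$ is attainable with probability at most $(2en/d)^de^{-(n-d)\Lambda(\kappa)}$. This gives the upper bound.

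For the lower bound, fix $\varepsilon\in(0,1)$ and let $n\Lambda(\kappa)=(1-\varepsilon)d\log(n/d)$. Let $M$ be the normalized surface measure of $\{w:\theta(w)\ge\kappa\}$. Let $\psi(\rho)$ be the covariance of the indicators that two $\rho$-correlated standard Gaussians lie in $(-\kappa,\kappa)$. Then
$$\frac{\mathbb EM^2}{(\mathbb EM)^2}=\mathbb E\big(1+e^{2\Lambda(\kappa)}\psi(\rho)\big)^n,$$
where $\rho$ is a coordinate of a uniform unit vector.

Put $t=(d/n)^{1-\varepsilon/2}$ and $\rho_0=\sqrt{1-t^2}$. The range $|\rho|>\rho_0$ has probability at most $t^{d-1}$, so it contributes at most $t^{d-1}e^{n\Lambda(\kappa)}=o(1)$.

By the Hermite expansion, $\psi$ is a power series in $\rho^2$ with nonnegative coefficients and no constant term. Bounding the joint density gives $\psi(\rho_0)\le\kappa^2/t$. So for $|\rho|\le\rho_0$,
$$n\psi(\rho)\le2n\kappa^2\rho^2/t=o(d)\,\rho^2.$$
The even moments of $\sqrt d\,\rho$ are at most the Gaussian ones, so this range contributes at most $1+o(1)$. Hence $M>0$ with probability $1-o(1)$. □

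### 5.1 Stable algorithms

**Definition 2** A map $\mathcal A:\mathbb R^{n\times d}\to\mathbb R^d$ is *$D$-stable*, where $D\ge1$, if
$$\mathbb E|\mathcal A(V)-\mathcal A(V')|^2\le D(1-\rho)$$
for every $\rho\in[0,1]$ and $\rho$-correlated standard Gaussian matrices $V,V'$. It *attains margin $\kappa$* on $V$ if $|\mathcal A(V)|\ge1$ and $\theta(\mathcal A(V)/|\mathcal A(V)|)\ge\kappa$.

By the Hermite expansion, a polynomial map of degree $D$ with $\mathbb E|\mathcal A|^2=O(1)$ is $O(D)$-stable.

Let $\kappa=C_0d/n$, where $C_0\ge1$ is an absolute constant chosen below. Let $q=2^h$ satisfy $\log(n/d)\le q<2\log(n/d)$. Let $V^0,\dots,V^T$ be the stationary Gaussian Markov chain in which consecutive matrices are $\rho$-correlated.

A *node* is a pair $(t,w)$ with $|w|=1$. It is *good* if $w$ has margin at least $\kappa$ on $V^t$. The distance between two nodes is the $L^2$ distance between the corresponding projections of one data row:
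$$\operatorname{dist}((t,w),(t',w'))^2=2-2\rho^{|t-t'|}\langle w,w'\rangle.$$
A *$0$-tree* is a node. An *$l$-tree* is a concatenation of two $(l-1)$-trees, with all distances between the two halves in $[4^{l-1}\kappa,4^{l+1}\kappa]$.

**Lemma 3** *If $C_0$ is large enough and $T\le d$, then for all large $n$ an $h$-tree of good nodes exists with probability at most $e^{-d/4}$.*

*Proof* Except with probability $n(T+1)e^{-d/2}\le e^{-d/3}$, all rows of all the matrices have norm at most $2\sqrt d$.

Fix the times $t_1,\dots,t_q$ of the nodes, which can be done in at most $e^{qd}$ ways. Let $a>0$ and $b\in(0,1/8]$ be absolute constants to be chosen. Let $\mathcal W$ be the deterministic set of $\omega\in(\mathbb R^d)^q$ such that, for some $h$-tree $(t_j,w_j)_{j\le q}$, we have $|\omega_j-w_j|\le b\kappa$ for all $j$. For row $i$ put
$$x_j=\langle\omega_j,v_i^{t_j}\rangle,\qquad W=\sum_je^{-|x_j|/\kappa},\qquad Y_i(\omega)=\min(aW,2)-\mathbf 1\{\min_j|x_j|\le\kappa/2\}.$$

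*A fixed $\omega\in\mathcal W$ and random data.* All distances in the tree are at most $4q^2\kappa=o(1)$. The $x_j$ are centered Gaussians of variance $1+o(1)$. If two indices separate at level $l$, the angle between their variables in $L^2$ is $o(1)$ and at least $(4^{l-1}-4b)\kappa$. So both variables lie in $[-\kappa/2,\kappa/2]$ with probability $O(4^{-l}\kappa)$.

Each index has $2^{l-1}$ partners at level $l$. The number of $x_j$ in this interval therefore has mean $\Theta(q\kappa)$ and second moment $O(q\kappa)$. It is nonzero with probability at least $c_1q\kappa$, where $c_1>0$ is absolute.

Also $\mathbb EW\le q\kappa$. Taking $a=c_1/2$ gives $\mathbb EY_i\le-c_1q\kappa/2$, $|Y_i|\le2$ and $\mathbb EY_i^2=O(q\kappa)$. The rows are independent, so for some absolute $c_2,c_3>0$,
$$\mathbb E\exp\Big(c_2\sum_iY_i(\omega)\Big)\le e^{-c_3nq\kappa}=e^{-c_3C_0qd}. \tag{8}$$

*Fixed data and a random $\omega$.* Suppose the row norms are at most $2\sqrt d$ and $(t_j,w_j)_j$ is an $h$-tree of good nodes. Draw each $\omega_j$ independently and uniformly from the ball of radius $b\kappa$ about $w_j$. Let $x_j^0$ and $W^0$ be the values at $\omega=w$. The standard bounds for a coordinate of a uniform point in a ball give
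$$\Pr(|x_j-x_j^0|\ge y)\le2e^{-y^2/(8b^2\kappa^2)},\qquad \mathbb E|x_j-x_j^0|\le2b\kappa.$$

Since $|x_j^0|\ge\kappa$, the first bound gives $\Pr(|x_j|\le\kappa/2)\le(a/4)e^{-|x_j^0|/\kappa}$ once $b$ is small enough. The second gives $\mathbb E(W^0-W)_+\le W^0/4$, so $W\ge W^0/2$ with probability at least $1/2$. Hence
$$\mathbb E\min(aW,2)\ge\min(aW^0/4,1)\ge\Pr(\min_j|x_j|\le\kappa/2).$$
So every $Y_i$ has nonnegative mean over $\omega$. By Jensen's inequality,
$$\int_{\mathcal W}\exp\Big(c_2\sum_iY_i(\omega)\Big)\,d\omega\ge\mathcal V^q, \tag{9}$$
where $\mathcal V$ is the volume of a ball of radius $b\kappa$ in $\mathbb R^d$.

*The volume of $\mathcal W$.* Nodes at distance below $\sqrt2$ satisfy $|w-w'|\le\operatorname{dist}$. Every index $j>1$ is the first index of the second half of exactly one subtree. If that subtree has level $l$, then $\omega_j$ lies within $4^{l+2}\kappa$ of the subtree's first vector. There are $q2^{-l}$ subtrees of level $l$, and $|\omega_1|\le2$. Since $\log(1/\kappa)\le q$,
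$$\frac{\operatorname{vol}\mathcal W}{\mathcal V^q}\le\Big(\frac2{b\kappa}\Big)^d\prod_{l=1}^h\Big(\frac{4^{l+2}}b\Big)^{dq2^{-l}}\le e^{C_1qd},$$
with $C_1$ absolute.

By (8) and Markov's inequality, (9) holds for some choice of times with probability at most $e^{(1+C_1-c_3C_0)qd}$. For large $C_0$ this is at most $e^{-d}$. □

**Theorem 5** *If $D\log^4(n/d)=o(d)$, then every $D$-stable map attains margin $C_0d/n$ with probability $o(1)$.*

*Proof* Suppose that along a subsequence the probability is at least $s>0$. Take $1-\rho=s^2\kappa^2/(8D)$, and let $T$ be the least even integer with $T\ge32q^4D/s^2$. Then $T=o(d)$.

Call a transition of the chain *successful* if $\mathcal A$ attains margin $\kappa$ at both ends and moves by at most $\kappa/2$. The first condition has probability at least $s^2$, by the Hermite expansion. The second fails with probability at most $s^2/2$, by stability.

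The transition kernel restricted to successful pairs defines a self-adjoint operator $\mathcal P$. As $T$ is even, the spectral theorem and Jensen's inequality show that all transitions are successful with probability
$$\langle1,\mathcal P^T1\rangle\ge\langle1,\mathcal P1\rangle^T\ge(s^2/2)^T=e^{-o(d)}. \tag{10}$$

On this event the normalized outputs form a sequence of good nodes. Consecutive nodes have squared distance at most $\kappa^2/4+2(1-\rho)\le\kappa^2$. Put $R_l=2\cdot4^l\kappa$. The two ends of the sequence have squared distance at least
$$2-2\rho^T\ge\min(1,T(1-\rho))\ge R_h^2.$$

We claim that a sequence with steps at most $\kappa$ that reaches distance $R_l$ from its start contains an $l$-tree within distance $R_l$ of its start. For $l=0$, take the start.

For $l\ge1$, induction gives one $(l-1)$-tree within $R_{l-1}$ of the start. Let $y$ be the first node at distance at least $\frac52R_{l-1}$ from the start. Its distance is at most $3R_{l-1}$, so the rest of the sequence reaches distance $R_{l-1}$ from $y$. This gives a second $(l-1)$-tree within $R_{l-1}$ of $y$. Both trees lie within $R_l$ of the start, and distances between them lie in $[R_{l-1}/2,2R_l]=[4^{l-1}\kappa,4^{l+1}\kappa]$. The claim follows.

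By (10), an $h$-tree of good nodes thus exists with probability $e^{-o(d)}$. This contradicts Lemma 3. □

## 6 Conclusions

We have shown that, in the best possible scan, each random feature is worth a factor $\sqrt e$ in the number of random directions tried. This holds for every data set, and wider steps do not improve it. On Gaussian data it gives the exact margin of the best scan. No stable algorithm gains more than a constant factor over that scan, although the optimum is larger by an unbounded factor.

The results have three limits.

- For arbitrary data, the plan in Theorem 1 need not be efficiently computable.
- Theorem 2 concerns one scan of random features. It does not cover repeated scans or principal components.
- Theorem 5 concerns stable maps rather than all polynomial-time algorithms, and its constant is not sharp.

Efficient algorithms can beat the constant $\sqrt{\pi/8}$. As in Bang's lemma [21], flipping labels $y_i$ until $|\sum y_iv_i|$ is nearly locally maximal gives margin at least $(1-o(1))d/n$. The best constant for efficient algorithms remains to be determined.
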